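\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill\rule{1ex}{1ex}\par\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\OLS}{OLS}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\parent}{par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\PD}{\mathcal{P}_D}
\newcommand{\RD}{\mathcal{R}_D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Post-Processing of Private Spatial Decompositions\\ in Linear Time}
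\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private spatial decomposition publishes the counts of overlapping regions, each perturbed by Laplace noise. Cormode, Procopiuc, Srivastava, Shen and Yu showed how to combine the counts of a tree in linear time, so that every query has the least variance among \emph{linear unbiased} estimators. Later algorithms handle more structures, but their guarantees refer to the same class of estimators.

We remove this restriction. For every $\eta>0$, we compute consistent, unbiased counts such that the variance of every linear query is within a factor $1+\eta$ of the minimax error of \emph{arbitrary} estimators, taken over nonnegative real count vectors. The method applies to any matrix of measurements of full column rank, and uses a number of least-squares solves that depends only on $\eta$. It therefore takes linear time on all trees and on range trees of fixed dimension. The main step is to show that the optimal estimator is close to a polynomial whose degree is independent of the matrix. We also prove that the gain over least squares is a constant factor for every rectangle in a quadtree, and that on range trees it tends to the largest possible factor, two, as the dimension grows.
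\end{abstract}

\section{Introduction}

Statistics about where people live and travel are often released by counting the individuals in a collection of regions and perturbing each count. When regions overlap, the counts are redundant, and the answer to a range query can be sharpened by combining them. Such post-processing costs no privacy. Ideally it would extract everything the release contains, in about the time needed to read it.

Cormode {\em et al.}~\cite[Theorem 5]{CPSSY} gave a linear time algorithm for the least-squares (OLS) estimate on a complete tree with one Laplace parameter per level. By the Gauss--Markov theorem, this estimate has minimum variance for all queries at once, among estimators that are linear and unbiased.

Under Laplace noise, linearity is a real restriction. For example, suppose one count is measured $k$ times with noise of scale 1. OLS returns the mean, with variance $2/k$, whereas the median has variance $(1+o(1))/k$. For a general set of regions, the best estimator is a ratio of integrals with one dimension per cell, and a decomposition may have millions of cells.

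In this paper we show that this estimator is, up to constants, no more expensive than OLS. Let $\OPT(Q)$ be the least worst-case mean squared error with which any procedure can answer query $Q$ from the released counts. The procedure may be nonlinear, biased, randomized and designed for $Q$ alone. With $K(\eta)$ calls to an OLS routine, we compute one unbiased vector $\hat x$ of cell counts such that
\[
\Var Q(\hat x)\le(1+\eta)\OPT(Q)\qquad\text{for every linear query }Q
\]
(Theorem~\ref{thm:main}). The number $K(\eta)$ does not depend on the regions, on their number, or on the noise parameters, and the regions need not form a tree. The result rests on two facts, neither of which loses anything with the dimension:
\begin{itemize}
\item The optimal correction to OLS is close to a polynomial of bounded degree in the OLS residuals. To prove this, we show that the noise can be made extremely smooth at little cost, and then apply a quasi-analytic continuation.
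\item The best such polynomial is approximated by one formula, valid for all measurement matrices, that can be evaluated from OLS calls and coordinatewise products.
\end{itemize}

Three qualifications apply. First, the worst case in $\OPT$ is over real count vectors, as is usual for linear models, so we do not compete with procedures that exploit integrality (see Section~\ref{sec:opt}). Second, we give no explicit bound on $K(\eta)$, and the constant from our proof is very large. We therefore give a second, simple algorithm that makes $O(\eta^{-5}\log^3(2m/\eta))$ calls for $m$ counts. Third, no estimator improves on OLS by more than a factor of two in this model. What we obtain is essentially all of the improvement available for each query.

\para{Outline.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:smooth} and~\ref{sec:degree} establish the degree bound, and Section~\ref{sec:alg} turns it into the main algorithm. The second algorithm is in Section~\ref{sec:gibbs}. Section~\ref{sec:gain} measures the gain over OLS on quadtrees and range trees.

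\section{Related Work}\label{sec:related}

Hay {\em et al.}~\cite{Hay} introduced linear time OLS for trees with uniform noise, which~\cite{CPSSY} extended to level-dependent noise. Dawson {\em et al.}~\cite{Dawson} allow arbitrary trees and variances. Cumings-Menon and Zhuravlev~\cite{CMZ} and Ghazi {\em et al.}~\cite{BlueDown} allow a vector of counts at each node, and the latter also incorporate equality constraints. In all of these, optimality is proved among linear unbiased estimators. A separate line of work chooses what to measure~\cite{Li,LPS}, or bounds the error of all mechanisms~\cite{BDL,HL}. We take the measurements as given.

Nonlinear post-processing has been proposed through Bayesian inference~\cite{WM} and through maximum likelihood under Laplace noise~\cite{LWK}, without minimax guarantees. The optimal estimator is due to Pitman~\cite{Pitman}. Its minimaxity is classical~\cite{GS}, as is the idea of restricting it to polynomials in the residuals~\cite{KLR}. It can be approximated in polynomial time by general log-concave sampling~\cite{LV}. We know of no earlier guarantee with linear running time, even for quadtrees.

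Bizeul and Klartag~\cite{BK} study polynomial approximation of Lipschitz functions under log-concave laws, including products of Laplace laws, and Bizeul~\cite{Bizeul} obtains the Gaussian rate for strongly log-concave laws. We need polynomials in the residual, whose law is in general neither a product nor strongly log-concave.

Several of our ingredients are borrowed. A Laplace variable can be enlarged by adding independent noise; this self-decomposability and its associated Markov operators are standard~\cite{Sato}, and the former is used for privacy in~\cite{KHP}. The operator $1-d^2/dt^2$ is used to debias Laplace noise in~\cite{Calmon}. Graph expansions of polynomial estimators are used by Montanari and Wein~\cite{MW} for random matrices, and cutting a cycle with a random vector is Hutchinson's device~\cite{Hutch}. Section~\ref{sec:gibbs} uses the split Gibbs sampler, whose contraction under strong convexity is analyzed in~\cite{VPD}. Section~\ref{sec:gain} uses cubic~\cite{IS} and one-step~\cite{Bickel} corrections to OLS.

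\section{Preliminaries}\label{sec:prelim}

\subsection{Noisy Counts and Least Squares}

Let $x\in\reals^n$ list the counts of the cells. The release is $Y=Hx+X$, where $H$ is a known $m\times n$ matrix of rank $n$ and the $X_v$ are independent Laplace variables of scale $1/\eps_v$. For a tree, $H_{vj}$ indicates whether leaf $j$ lies below node $v$. As in the post-processing step of~\cite{CPSSY}, the decomposition is regarded as fixed. Multiplying row $v$ by $\eps_v$ gives
\[
y=Ax+\xi,\qquad A=\diag(\eps_v)H,
\]
where the $\xi_v$ are independent with density $\mu=\mu_1$, and $\mu_b(t)=e^{-|t|/b}/2b$. The release is $\eps$-differentially private if every column of $A$ has $\ell_1$ norm at most $\eps$. Our algorithms see the data only through $y$, so they preserve this guarantee.

Let $V$ be the range of $A$, let $P$ be the orthogonal projection onto $V$, and let $N=\Id-P$. The \emph{residual} is $r=Ny=N\xi$. An \emph{OLS call} computes $(A^TA)^{-1}A^Tw$ and $Pw$ for a given $w\in\reals^m$. On trees it takes $O(m)$ time~\cite{CPSSY,Dawson}. We charge unit cost for a real arithmetic operation or a Gaussian draw.

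Every linear query $Q(x)=\ip qx$ equals $\ip u{Ax}$ for a unique $u\in V$, determined by $A^Tu=q$. This includes range queries that count fractions of cells. We write $\ell(\cdot)=\ip u\cdot$, and $|\cdot|$ for the Euclidean norm. The OLS answer is $\ell(y)$, with variance $\OLS(Q)=2|u|^2$.

\subsection{The Optimal Error}\label{sec:opt}

\begin{definition}
The optimal error of $Q$ is
\[
\OPT(Q)=\inf_{\mathcal T}\ \sup_{x\in[0,\infty)^n}\E\big(\mathcal T(y)-Q(x)\big)^2,
\]
where $\mathcal T$ ranges over all measurable, possibly randomized, rules.
\end{definition}

Call a function on $\reals^m$ \emph{invariant} if it is unchanged by translations in $V$, that is, if it depends only on the residual. For any law of $\xi$ with finite second moments, put
\[
M=\min_{f\text{ invariant}}\E\big(\ell(\xi)-f(\xi)\big)^2=\E\Var(\ell\mid r).
\]
The minimizer is $f=\E[\ell\mid r]$. The remaining error $W=\ell-f$ is orthogonal to all square-integrable invariant functions. We write $M(\nu)$ when the coordinates of $\xi$ are independent with density $\nu$. The next lemma is classical~\cite{Pitman,GS}.

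\begin{lemma}\label{lem:opt}
$\OPT(Q)=M(\mu)$, and $|u|^2\le M(\mu)\le2|u|^2$.
\end{lemma}
\begin{proof}
The rule $\ell(y)-f(y)$ has error $W(\xi)$ for every $x$. Thus $\OPT(Q)\le M(\mu)\le\E\ell^2=2|u|^2$.

Conversely, take any rule $\mathcal T$, deterministic without loss by Jensen's inequality. Let $z=Ax$ be uniform on $Z=A[0,L]^n$, and let $Z_k$ consist of the points whose ball of radius $k$ in $V$ lies in $Z$. Put $w=z+P\xi$. On the set $\{w\in Z_k,\ |P\xi|\le k\}$, the pair $(w,\xi)$ has density $\prod_i\mu(\xi_i)/\vol Z$. The error equals $\ell(\xi)-[\ell(w)-\mathcal T(w+r)]$, and the bracket is invariant for fixed $w$. So the average squared error is at least
\[
\frac{\vol Z_k}{\vol Z}\;\E\Big[\Pr\big(|P\xi|\le k\mid r\big)\Var\big(\ell\mid r,\,|P\xi|\le k\big)\Big].
\]
Letting $L\to\infty$ and then $k\to\infty$, Fatou's lemma gives $\OPT(Q)\ge M(\mu)$.

Finally, $W(\xi+tu)=W(\xi)+t|u|^2$. Take expectations, move the shift onto the density, and differentiate at $t=0$. This gives $|u|^2=\E[W\sum_iu_i\operatorname{sign}\xi_i]\le\sqrt{M(\mu)}\,|u|$.
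\end{proof}

\para{Integer counts.}
When the noise is much smaller than one, rounding can beat $\OPT$ on integer data. For a fixed decomposition this advantage vanishes in the high privacy limit. Indeed, if a rule has squared error at most $E$ on all nonnegative integer vectors, comparing $x$ with $\lfloor x\rfloor$ gives $\OPT(Q)\le e^{n\eps}(\sqrt E+\|q\|_1)^2$. As all budgets are scaled to zero, $\OPT(Q)$ grows as $\eps^{-2}$, so $E\ge(1-o(1))\OPT(Q)$. We do not claim that this limit is uniform in $n$.

\subsection{Analytic Tools}

Let $\Lambda_k=\ln(k+3)$. We use four known results.
\begin{itemize}
\item[(T1)] Under a density $e^{-\Phi}$ with $\Phi\in C^2$ and $\nabla^2\Phi\succ0$, we have $\Var F\le\E\ip{(\nabla^2\Phi)^{-1}\nabla F}{\nabla F}$. Also, marginals of log-concave densities are log-concave~\cite{BL}.
\item[(T2)] For independent variables, each standard Gaussian or of density $\mu$, we have $\Var F\le4\E|\nabla F|^2$~\cite{BobL}.
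\item[(T3)] Under any log-concave law, a polynomial $p$ of degree $k$ satisfies $\|p\|_6\le C^k\|p\|_2$, with $C$ absolute (\cite{Bourgain}; see~\cite[Proposition 2.3]{BK}).
\item[(T4)] If $g$ is smooth on $[0,\rho]$, with $|g^{(k)}|\le C^{k+1}k!\Lambda_k^k$ and $g^{(k)}(0)=0$ for all $k\ge0$, then $g=0$. This is the Denjoy--Carleman theorem~\cite[Theorem 1.3.8]{Hormander}, which applies since $\sum_k1/(k\Lambda_k)=\infty$.
\end{itemize}
Below, positive constants $c,C$ may change from line to line and may depend on accuracy parameters. \emph{They never depend on $m$, $V$ or $u$.}

\section{Smoothing the Noise}\label{sec:smooth}

We first replace $\mu$ by a very smooth density while increasing $M$ by a factor close to one. This replacement is used only in the analysis. Since all $m$ coordinates change, the two product laws are far apart, and comparing their densities would lose a factor exponential in $m$. Instead we bound the total effect of the individual coordinates.

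\subsection{The Effect of Single Coordinates}

Call a density $\nu=e^{-\phi}$ \emph{$\beta$-regular} if $\phi\in C^2$, $|\phi'|\le1$ and $0<\phi''\le\beta$. Such a density satisfies
\begin{equation}\label{eq:shift}
\nu(t+s)\le e^{|s|}\nu(t).
\end{equation}

\begin{lemma}\label{lem:single}
Let the $\xi_i$ be independent, with $\beta$-regular densities $e^{-\phi_i}$.

(i) If $h_i\in C^1$ and $(h_i')^2\le\gamma\phi_i''$ for $i\in I$, then $\E\sum_{i\in I}\cov(\ell,h_i(\xi_i)\mid r)^2\le\gamma M$.

(ii) $\E|\nabla W|^2\le\beta M$.

(iii) The numbers $\delta_i(s)=\E W(\xi+s\bfe_i)^2-M$ are nonnegative, and $\sum_i\delta_i(s)\le\beta s^2e^{|s|}M$.
\end{lemma}
\begin{proof}
(i) Fix $r$, let $c_i$ be the conditional covariances, and let $G=\sum_{i\in I}c_ih_i(\xi_i)$. Apply (T1) on the affine space $r+V$. The quadratic form in (T1) is
\[
\sup_{v\in V}\Big(2\ip{\nabla G}v-\sum_i\phi_i''v_i^2\Big)\le\sum_i\frac{(\partial_iG)^2}{\phi_i''}\le\gamma\sum_{i\in I}c_i^2 .
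\]
Hence $\sum c_i^2=\cov(\ell,G\mid r)\le(\Var(\ell\mid r)\,\gamma\sum c_i^2)^{1/2}$. So $\sum c_i^2\le\gamma\Var(\ell\mid r)$, and we average over $r$.

(ii) If $p$ is the joint density, then $W(\xi)=\int_V\ell(v)p(\xi-v)\,dv\big/\int_Vp(\xi-v)\,dv$. As $|\phi_i'|\le1$, we may differentiate under the integrals, which gives $\partial_iW=\cov(\ell,\phi_i'(\xi_i)\mid r)$. Apply (i) with $h_i=\phi_i'$.

(iii) The difference $W(\xi+s\bfe_i)-W(\xi)$ is invariant, hence orthogonal to $W$. By Cauchy--Schwarz and~\eqref{eq:shift},
\[
\delta_i(s)=\E\Big(\int_0^s\partial_iW(\xi+t\bfe_i)\,dt\Big)^2\le s^2e^{|s|}\,\E(\partial_iW)^2 .
\]
Sum over $i$ and use (ii).
\end{proof}

\subsection{Two Smoothing Steps}

\para{Removing the corner.}
For $0<b\le1/2$, let $\nu_b=\mu*\mu_b=e^{-\phi}$ and $a=1/b-1$. Partial fractions in the Fourier transform give
\begin{equation}\label{eq:nub}
\nu_b(t)=\frac{e^{-|t|}-be^{-|t|/b}}{2(1-b^2)},\qquad
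\phi''(t)=\frac{a^2be^{-a|t|}}{(1-be^{-a|t|})^2}.
\end{equation}
In particular, $\nu_b$ is $(1/b)$-regular.

\begin{lemma}\label{lem:corner}
$M(\nu_b)\le e^{32b}M(\mu)$.
\end{lemma}
\begin{proof}
Let $b<b'\le1/2$ and $p=1-(b/b')^2\le2(b'-b)/b'$. We have
\[
\frac{1+b^2z^2}{1+b'^2z^2}=1-p+\frac p{1+b'^2z^2}.
\]
So noise $\nu_{b'}$ arises from noise $\nu_b$ by adding to each coordinate, independently with probability $p$, a variable $s\sim\mu_{b'}$. Here $\E e^{|s|}\le2$ and $\E s^2e^{|s|}=2b'^2/(1-b')^3\le16b'^2$.

Evaluate the function $W$ belonging to $\nu_b$ on the new noise. Lemma~\ref{lem:single}(iii) handles the outcomes in which one coordinate changes. If a given set of $j\ge2$ coordinates changes, the mean of $W^2$ is at most $2^jM(\nu_b)$ by~\eqref{eq:shift}. Thus
\[
M(\nu_{b'})\le\big(1+32(b'/b)(b'-b)+3^mp^2\big)M(\nu_b).
\]
Multiply these bounds along a partition of $[b_0,b]$, where $b_0>0$, and let the mesh tend to zero with $m$ fixed. The quadratic terms vanish, leaving $M(\nu_b)\le e^{32b}M(\nu_{b_0})$. By~\eqref{eq:nub}, $\nu_{b_0}\le\mu/(1-b_0^2)$, so $M(\nu_{b_0})\le(1-b_0^2)^{-m}M(\mu)$. Now let $b_0\to0$.
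\end{proof}

\para{Controlling all derivatives.}
To use (T4), we need $k$th derivatives of size about $\Lambda_k^k$. Gaussian smoothing gives about $k^{k/2}$, which is too large, so we use a different kernel.

\begin{lemma}\label{lem:kernel}
There is an even probability density $\zeta$ with $|\zeta^{(k)}(t)|\le C^{k+1}\Lambda_k^ke^{-2|t|}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
The function $w(t)=\int_\reals e^{\mathrm itz-\cosh z}dz$ is real, even and not identically zero. Moving the contour to $\operatorname{Im}z=\operatorname{sign}t$ gives
\[
|w^{(k)}(t)|\le e^{-|t|}\int_\reals(1+|z|)^ke^{-\cos(1)\cosh z}dz .
\]
For a large absolute $C_0$ and $|z|\ge C_0\Lambda_k$, we have $k|z|\le\frac12\cos(1)\cosh z$, so this range contributes $O(1)$ to the integral. The rest contributes at most $C^{k+1}\Lambda_k^k$. Take $\zeta=w^2/\int w^2$ and apply the Leibniz rule.
\end{proof}

\begin{lemma}\label{lem:smooth}
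For each $\gamma\in(0,1)$ there is an even probability density $\kappa$ such that $\nu=\mu*\kappa$ has variance at most 4, satisfies~\eqref{eq:shift}, and obeys
\[
|\nu^{(k)}|\le C^{k+1}\Lambda_k^k\,\nu\quad\text{for all }k,\qquad M(\nu)\le(1+\gamma)M(\mu)\quad\text{for all }m,V,u.
\]
\end{lemma}
\begin{proof}
Fix $b$ with $e^{64b}\le1+\gamma$. Let $\zeta_\tau(s)=\zeta(s/\tau)/\tau$, where $\tau$ is sufficiently small in terms of $b$. Put $\kappa=\mu_b*\zeta_\tau$, so that $\nu=\nu_b*\zeta_\tau$. The variance bound is clear. By~\eqref{eq:shift} for $\nu_b$, we have $\nu_b/2\le\nu\le2\nu_b$ and $|\nu^{(k)}|\le\nu_b\int e^{|s|}|\zeta_\tau^{(k)}(s)|\,ds$, so Lemma~\ref{lem:kernel} gives the derivative bound. By Lemma~\ref{lem:corner}, it remains to show that
\begin{equation}\label{eq:goal}
M(\nu)\le e^{C\tau^2}M(\nu_b),
\end{equation}
where for the rest of this proof constants depend on $b$ but not on $\tau$.

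\emph{Estimates in one dimension.} Write $\nu_b=e^{-\phi}$, $\nu=e^{-\psi}$ and $\omega(t)=e^{-a|t|}$. By~\eqref{eq:nub}, $c\omega\le\phi''\le C\omega$, and therefore $|\phi'(t-s)-\phi'(t)|\le C|s|e^{a|s|}\omega(t)$. Let
\[
L_s(t)=\nu_b(t-s)/\nu(t)\in[\tfrac12e^{-|s|},\,2e^{|s|}].
\]
Let $\E_t$ and $\Var_t$ refer to $s$ drawn from the probability density $L_s(t)\zeta_\tau(s)$. Differentiating the convolution gives
\[
\psi'(t)=\E_t\phi'(t-s),\qquad\psi''(t)=\E_t\phi''(t-s)-\Var_t\phi'(t-s).
\]
For $\tau\le b/3$, Lemma~\ref{lem:kernel} implies
\begin{equation}\label{eq:moment}
\int(\tau^2+s^2)e^{3|s|/b}\zeta_\tau(s)\,ds\le C\tau^2 .
\end{equation}
Hence $|\psi'-\phi'|\le C\tau\omega$, and $1/b\ge\psi''\ge c\omega-C\tau^2\omega^2\ge c\omega/2$ for small $\tau$. Since also $|\psi'|\le1$, the density $\nu$ is $(1/b)$-regular. From $L_s'(t)=L_s(t)(\psi'(t)-\phi'(t-s))$ we get
\begin{equation}\label{eq:L}
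(L_s')^2\le C(\tau^2+s^2)e^{2|s|/b}\,\psi''.
\end{equation}

\emph{Changing the coordinates.} For $I\subseteq[m]$, let $M_I$ be the value of $M$ when the coordinates in $I$ have density $\nu$ and the others have density $\nu_b$. Put $\Delta_i(I)=M_{I\cup\{i\}}-M_{I\setminus\{i\}}$. We bound all these differences within the model $I$.

For $i\notin I$, keeping the same estimator shows that $\Delta_i(I)\le\int\delta_i(s)\zeta_\tau(s)\,ds$. By Lemma~\ref{lem:single}(iii) and~\eqref{eq:moment}, these terms sum to at most $C\tau^2M_I$.

For $i\in I$, write $\xi_i$ as a variable of density $\nu_b$ plus an independent $s\sim\zeta_\tau$. Then $\E\Var(\ell\mid r,s)=M_{I\setminus\{i\}}$. Given $\xi$, the density of $s$ is $L_s(\xi_i)\zeta_\tau(s)$. By the law of total variance and Bayes' rule,
\[
\Delta_i(I)=\E\big(\E[\ell\mid r,s]-\E[\ell\mid r]\big)^2
=\E\int\frac{\cov(\ell,L_s(\xi_i)\mid r)^2}{\E[L_s(\xi_i)\mid r]}\,\zeta_\tau(s)\,ds .
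\]
The denominator is at least $e^{-|s|}/2$. For each fixed $s$, apply Lemma~\ref{lem:single}(i) with $h_i=L_s$ and~\eqref{eq:L}. By~\eqref{eq:moment}, these terms also sum to at most $C\tau^2M_I$.

Finally, let $I$ contain each coordinate independently with probability $p$. Then $\frac d{dp}\E M_I=\E\sum_i\Delta_i(I)\le C\tau^2\,\E M_I$. Integrating over $p\in[0,1]$ proves~\eqref{eq:goal}.
\end{proof}

\section{Bounding the Degree}\label{sec:degree}

We now carry the optimal estimator for $\nu$ back to Laplace noise. We do so along a curve of invariant functions whose Taylor coefficients at one end are polynomials. The Taylor series need not converge, but (T4) shows that the coefficients still control the curve.

Fix $\gamma\in(0,1)$, take $\nu=\mu*\kappa$ from Lemma~\ref{lem:smooth}, and let $0\le\rho\le\rho_1=1-\gamma$. Since $\nu-\nu''=\kappa$, the function
\[
\kappa_\rho=\nu-\rho^2\nu''=(1-\rho^2)\nu+\rho^2\kappa
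\]
is an even probability density. Its Fourier transform is $(1+\rho^2z^2)\hat\nu(z)$. Hence if $t\sim\mu$ and $s\sim\kappa_\rho$ are independent, then $\rho t+s\sim\nu$. It follows that
\[
B_\rho g(t)=\int g(\rho t+s)\kappa_\rho(s)\,ds=\int g(z)\kappa_\rho(z-\rho t)\,dz
\]
is a contraction from $L^2(\nu)$ to $L^2(\mu)$ that preserves constants and means. Its tensor power $\mathbf B_\rho=B_\rho^{\otimes m}$ is a contraction that preserves invariance, and $\mathbf B_\rho\ell=\rho\ell$.

\begin{lemma}\label{lem:curve}
The map $\rho\mapsto\mathbf B_\rho$ is smooth in operator norm on $[0,\rho_1]$, with $\|\partial_\rho^k\mathbf B_\rho\|\le C^{k+1}k!\Lambda_k^k$. At $\rho=0$, the range of $\partial_\rho^k\mathbf B_\rho$ consists of polynomials of total degree at most $k$.
\end{lemma}
\begin{proof}
The $k$th derivative in $\rho$ of $\kappa_\rho(z-\rho t)$ is
\[
(-t)^k\nu^{(k)}-\rho^2(-t)^k\nu^{(k+2)}-2k\rho(-t)^{k-1}\nu^{(k+1)}-k(k-1)(-t)^{k-2}\nu^{(k)},
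\]
with the derivatives of $\nu$ evaluated at $z-\rho t$. At $\rho=0$ this is a polynomial in $t$ of degree at most $k$, and the Leibniz rule extends this to the claim about $\mathbf B_\rho$. In general it is bounded by $C^{k+1}\Lambda_k^k(1+|t|)^k\nu(z-\rho t)$. By Cauchy--Schwarz and~\eqref{eq:shift},
\[
|\partial_\rho^kB_\rho g(t)|\le C^{k+1}\Lambda_k^k(1+|t|)^ke^{\rho|t|/2}\|g\|_{L^2(\nu)} .
\]
Since $\int(1+|t|)^{2k}e^{-\gamma|t|}dt\le C^{k+1}k!^2$, we get $\|\partial_\rho^kB_\rho\|\le C^{k+1}k!\Lambda_k^k$. These uniform bounds and Taylor's formula also give smoothness in operator norm.

To pass to $m$ coordinates we need a strict contraction. Let $B_\rho^0$ be the restriction of $B_\rho$ to functions $g$ of mean zero. As $\kappa_\rho(z-\rho t)\ge(1-\rho^2)e^{-|t|}\nu(z)$,
\[
\|g\|^2-\|B_\rho g\|^2=\E\Var\big(g(\rho t+s)\mid t\big)\ge(1-\rho^2)\,\E e^{-|t|}\,\|g\|^2=\tfrac12(1-\rho^2)\|g\|^2 .
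\]
So $\|B_\rho^0\|\le\theta=\sqrt{(1+\rho_1^2)/2}<1$. After enlarging $C$, we have $\|\partial_\rho^iB_\rho^0\|\le\theta\,i!\,(C\Lambda_k)^i$ for all $0\le i\le k$.

Split each coordinate's $L^2$ space into constants and functions of mean zero. Then $\mathbf B_\rho$ is the orthogonal direct sum of the operators $(B_\rho^0)^{\otimes I}$ over $I\subseteq[m]$. The block $I=\emptyset$ does not depend on $\rho$. For $|I|=j\ge1$, the Leibniz rule bounds the $k$th derivative of the block by
\[
k!\,(C\Lambda_k)^k\binom{k+j-1}k\theta^j\le k!\,(C\Lambda_k)^k(1-\theta)^{-k-1},
\]
using $\sum_{j\ge1}\binom{k+j-1}k\theta^{j-1}=(1-\theta)^{-k-1}$. This bound is independent of $j$.
\end{proof}

Let $\PD\subset L^2(\mu^m)$ be the polynomials of total degree at most $D$, and let $\RD$ be the invariant ones.

\begin{lemma}\label{lem:degree}
For each $\eta>0$ there is $D\ge1$ such that $\dist(\ell,\RD)^2\le(1+\eta)M(\mu)$ for all $m$, $V$ and $u\in V$.
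\end{lemma}
\begin{proof}
Let $\mathcal C$ be the class of smooth $g$ on $[0,\rho_1]$ with $|g^{(k)}|\le C^{k+1}k!\Lambda_k^k$ for all $k$, where $C$ is from Lemma~\ref{lem:curve}. There is $D$ such that every $g\in\mathcal C$ with $g(0)=\dots=g^{(D)}(0)=0$ has $|g(\rho_1)|\le\gamma$. Otherwise, by Arzel\`a--Ascoli, counterexamples with $D\to\infty$ would have a subsequence converging with all derivatives, and its limit would contradict (T4). This $D$ depends only on $\gamma$.

Let $f=\E[\ell\mid r]$ under the noise $\nu$, so that $\|f\|_{L^2(\nu^m)}\le2|u|$. Each $\mathbf B_\rho f$ is invariant, and the invariant functions form a closed subspace. By Lemma~\ref{lem:curve}, the derivatives of $\mathbf B_\rho f$ at $\rho=0$ of order at most $D$ therefore lie in $\RD$. For any unit vector $w\perp\RD$, the function $\rho\mapsto\ip w{\mathbf B_\rho f}$ lies in $\|f\|\cdot\mathcal C$ and has these derivatives equal to zero. Hence $\dist(\mathbf B_{\rho_1}f,\RD)\le2\gamma|u|$. By Lemmas~\ref{lem:opt} and~\ref{lem:smooth},
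\[
(1-\gamma)\dist(\ell,\RD)\le\|\mathbf B_{\rho_1}(\ell-f)\|+2\gamma|u|\le\sqrt{M(\nu)}+2\gamma|u|\le\big(\sqrt{1+\gamma}+2\gamma\big)\sqrt{M(\mu)} .
\]
Choose $\gamma$ small in terms of $\eta$.
\end{proof}

\section{Computing the Estimator}\label{sec:alg}

Let $\Pi$ be the orthogonal projection of $\PD$ onto $\RD$. By Lemma~\ref{lem:degree}, it suffices to subtract $\Pi\ell$ from the OLS answer. Finding $\Pi\ell$ directly is a regression with up to $m^D$ unknowns. We show that this regression is well conditioned, and that its iterative solution has a short description.

\para{Correction example.}
A typical correction to coordinate $i$ is a multiple of $r_i^3-6N_{ii}r_i$. An OLS routine does not supply the diagonal of $N$. However, $N_{ii}=\E(Ng)_i^2$ for a standard Gaussian vector $g$. So one more call yields the unbiased substitute $r_i^3-6(Ng)_i^2r_i$ for all $i$ at once. Diagrams describe the general form of such terms.

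\subsection{One Formula for All Matrices}

\begin{definition}
A \emph{diagram} $G$ is a connected multigraph, loops allowed, with a root $o$ and an integer exponent $d_a\ge0$ at each vertex $a$. We require $\deg(a)+d_a$ to be odd at the root and even elsewhere, where a loop counts twice. Its \emph{order} is $\sum_ad_a$, and its value is the vector with entries
\[
G(\xi)_i=\sum_{\iota:\ \iota(o)=i}\ \prod_{\text{edges }ab}N_{\iota(a)\iota(b)}\prod_a\xi_{\iota(a)}^{d_a},
\]
where $\iota$ ranges over maps from the vertices to $[m]$. A \emph{formula} is a finite linear combination of diagrams whose coefficients do not depend on $m$ or $N$.
\end{definition}

The degrees of a multigraph have an even sum, so every diagram has odd order.

\begin{lemma}\label{lem:formula}
For all $D\ge1$ and $\gamma>0$ there is a formula $F$ such that, for all $m$, $V$ and $u\in V$, the entries of $F$ lie in $\RD$ and $\E(\ip uF-\Pi\ell)^2\le\gamma|u|^2$.
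\end{lemma}
\begin{proof}
\emph{A well-conditioned iteration.} The Fischer inner product $[p,p']=(p(\partial)p')(0)$ makes the monomials $\xi^\alpha$ orthogonal, with squared norms $\alpha!$. For it, the adjoint of composition with a matrix is composition with the transpose. Thus $\Gamma p(\xi)=p(N\xi)$ is the Fischer-orthogonal projection of $\PD$ onto $\RD$.

On univariate polynomials of degree at most $D$, let $S_1=1-d^2/dt^2$. We view it as a map from the Fischer norm to $L^2(\mu)$. It is invertible, preserves parity, fixes $1$, and satisfies $\E_\mu S_1p=p(0)$. So its adjoint $S_1^*$ also preserves parity and fixes $1$. Choose $\sigma=\sigma(D)\ge1$ so that the singular values of $S_1$ lie in $[1/\sigma,\sigma]$.

Let $S=\prod_i(1-\partial_i^2)$ on $\PD$, again from the Fischer norm to $L^2$. Group the monomials by the set $I$ of variables they contain, so $|I|\le D$. Different groups are Fischer-orthogonal. Their images are orthogonal in $L^2$, because $S_1t^k$ has mean zero for $k\ge1$. On each group, $S$ is a restriction of $S_1^{\otimes I}$. Hence the singular values of $S$ lie in $[\sigma^{-D},\sigma^D]$. Moreover, $S$ commutes with translations and is injective, so it maps $\RD$ onto itself.

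It follows that $J=\sigma^{-2D}S\Gamma S^*=\sigma^{-2D}(S\Gamma)(S\Gamma)^*$ is self-adjoint for the $L^2$ inner product, has range $\RD$, and has its nonzero eigenvalues in $[\sigma^{-4D},1]$. For a suitable $k=k(D,\gamma)$, the operator $\Psi=\Id-(\Id-J)^k$ therefore has range $\RD$ and satisfies $\|\Psi-\Pi\|^2\le\gamma/2$. Put $F_i=\Psi\xi_i$. Then $\ip uF=\Psi\ell$, and the error bound follows from $\|\ell\|^2=2|u|^2$.

\emph{The result is a formula.} The vector $\xi$ is a diagram with one vertex. So it suffices to show that $\Gamma$, $S$ and $S^*$, applied entrywise, turn a diagram of order at most $D$ into a formula made of such diagrams. For $\Gamma$, replace each exponent $d_a$ by $d_a$ new neighbors of $a$, each with exponent 1.

For the other two, let $G^{\rm inj}$ be the sum defining $G$, restricted to injective $\iota$. Then $G$ is the sum of $(G/\pi)^{\rm inj}$ over all partitions $\pi$ of its vertices. Here $G/\pi$ merges each class, keeps all edges and adds exponents, so it is again a diagram. By M\"obius inversion, $G^{\rm inj}$ is in turn a formula. In $G^{\rm inj}$, distinct vertices carry distinct variables. Thus $S_1^{\otimes m}$ and $(S_1^*)^{\otimes m}$ act on it vertex by vertex, replacing $t^{d_a}$ by a fixed combination of powers of the same parity. This proves the claim for $S$. Finally, $S^*$ is $(S_1^*)^{\otimes m}$ followed by deletion of the monomials of degree above $D$. Diagrams are homogeneous, so this deletes the diagrams of order above $D$.
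\end{proof}

\subsection{Evaluating a Diagram}

Fix a spanning tree of $G$, rooted at $o$. For each other edge $j$, draw an independent standard Gaussian vector $g_j\in\reals^m$. Working from the leaves to the root, compute
\[
w_a=r^{d_a}\prod_{j\text{ at }a}(Ng_j)\prod_{b\text{ child of }a}(Nw_b).
\]
Powers and products are coordinatewise, and a loop contributes its factor twice. Return $\tilde G=w_o$. This takes one OLS call per edge. Since $\E(Ng_j)(Ng_j)^T=N$, expanding the products gives $\E[\tilde G\mid\xi]=G(r)$.

\begin{lemma}\label{lem:mc}
$\E\ip u{\tilde G}^2\le C|u|^2$ for all $u\in\reals^m$, where $C$ depends only on $G$.
\end{lemma}
\begin{proof}
By the parity condition, each $w_a$ is a product of an odd number of vectors. So $\tilde G$ is built from $\xi$ and the $g_j$ by two operations: multiplication by $N$, and the coordinatewise product of three vectors. Every vector $w$ built in this way is an odd polynomial function of $(\xi,g_1,g_2,\dots)$. We prove by induction that, for every polynomial vector field $v$ of degree at most $k$ in these variables,
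\begin{equation}\label{eq:ind}
\E\Big|\sum_iv_i\nabla w_i\Big|^2\le C\,\E|v|^2,
\end{equation}
where $C$ depends only on $k$ and the expression for $w$. Taking $v=u$ in~\eqref{eq:ind}, oddness and (T2) give $\E\ip uw^2\le C|u|^2$. This is the lemma when $w=\tilde G$, and it also shows that $\E w_i^2\le C$.

For $w=\xi$ or $w=g_j$, inequality~\eqref{eq:ind} holds with $C=1$. For $w=Nw'$, apply it to $w'$ with the field $Nv$, and use $|Nv|\le|v|$. For $w=w'w''w'''$, the product rule gives three terms. The first is bounded by~\eqref{eq:ind} for $w'$ with the field $(v_iw_i''w_i''')_i$. By H\"older's inequality, (T3) and the induction hypothesis,
\[
\E(v_iw_i''w_i''')^2\le\|v_i\|_6^2\,\|w_i''\|_6^2\,\|w_i'''\|_6^2\le C\,\E v_i^2 .
\]
Sum over $i$. The other two terms are symmetric.
\end{proof}

\subsection{The Algorithm}

Given $\eta$, take $D$ from Lemma~\ref{lem:degree} with accuracy $\eta/3$, and $F=\sum_Gc_GG$ from Lemma~\ref{lem:formula} with $\gamma=\eta/3$. By Lemma~\ref{lem:mc}, the vector $\tilde F=\sum_Gc_G\tilde G$ satisfies $\E\ip u{\tilde F}^2\le C_1|u|^2$. The diagrams, the coefficients and $C_1$ depend only on $\eta$.

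\smallskip\noindent
{\em Phase I: Residual.} Compute $r=Ny$.

\smallskip\noindent
{\em Phase II: Correction.} Evaluate $\tilde F$ on $r$ a total of $\lceil3C_1/\eta\rceil$ times, with fresh Gaussian vectors. Let $\bar F$ be the average.

\smallskip\noindent
{\em Phase III: Refit.} Output the cell counts $\hat x=(A^TA)^{-1}A^T(y-\bar F)$ and the consistent region counts $H\hat x$.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a constant $K(\eta)$ with the following property. For every $m\times n$ matrix $H$ of rank $n$ and all noise parameters $\eps_v>0$, Phases I--III use at most $K(\eta)$ OLS calls and $K(\eta)m$ other operations. For every $x$ and every linear query $Q$, their output satisfies
\[
\E\hat x=x\qquad\text{and}\qquad\Var Q(\hat x)\le(1+\eta)\OPT(Q).
\]
In particular, for fixed $\eta$ the running time on any tree is linear in its size.
\end{theorem}
\begin{proof}
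The cost is immediate from the construction. As $F$ is invariant, $\E[\bar F\mid\xi]=F(r)=F(\xi)$. As $F$ is odd, $\E\bar F=0$, so $\hat x$ is unbiased. The error on $Q$ is
\[
\ell(\xi)-\ip u{\bar F}=(\ell-\Pi\ell)+(\Pi\ell-\ip uF)+\ip u{F-\bar F}.
\]
The first term is orthogonal to $\RD$, the second lies in $\RD$, and the third has mean zero given $\xi$. So their second moments add, to at most $(1+\eta/3)M(\mu)+2\eta|u|^2/3$. Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\section{Polynomial Dependence on the Accuracy}\label{sec:gibbs}

Our second algorithm pays a polylogarithmic factor in $m$ in return for a polynomial dependence on $1/\eta$. It samples the noise conditionally on the residual. The obstacle is that $-\ln\mu$ has no curvature away from zero, so a sampler need not contract. We create curvature by adding a little more noise to the released counts.

Let $\delta\le1/2$ be a small absolute multiple of $\eta$, and let $p=1-(1+\delta)^{-2}\ge\delta$. Put
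\[
\chi(t)=(1-p)\mu(t)+p(\mu*\mu)(t)=\tfrac14(2-p+p|t|)e^{-|t|}.
\]
Let $\varphi$ be the centered Gaussian density of variance $\delta^2$. In this section, constants are absolute.

\begin{lemma}\label{lem:sandwich}
$M(\chi*\varphi)\le(1+O(\delta))M(\mu)$.
\end{lemma}
\begin{proof}
We use the identity $\ln(1+z^2/a^2)=\int_\reals(1-\cos zt)e^{-a|t|}dt/|t|$ for $a>0$. The ratio of the Fourier transforms of $\mu_{1/(1-\delta)}$ and $\chi$ is
\[
\frac{(1+z^2)^2}{\big(1+\frac{z^2}{(1-\delta)^2}\big)\big(1+\frac{z^2}{(1+\delta)^2}\big)}
=\exp\Big(-\int_\reals(1-\cos zt)\,\frac{2e^{-|t|}(\cosh\delta t-1)}{|t|}\,dt\Big).
\]
This is the transform of a compound Poisson law, so $\mu_{1/(1-\delta)}$ is $\chi$ plus independent noise. Adding independent noise cannot decrease $M$, as one sees by conditioning on it. Also, $M$ scales quadratically with the noise. Therefore $M(\chi*\varphi)\le(1-\delta)^{-2}M(\nu_\delta*\varphi)$.

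Now let $\xi,r,f,W$ refer to the noise $\nu_\delta$, and let $r'=N(\xi+\delta g)$ with $g$ standard Gaussian. Then $\ell(\xi+\delta g)-\E[f\mid r']$ is the sum of the orthogonal terms $W$, $\delta\ell(g)$ and $f-\E[f\mid r']$. Given $r'$, the density of $r$ is a log-concave function times $e^{-|r-r'|^2/2\delta^2}$. By (T1), the last term has second moment at most $\delta^2\E|\nabla f|^2$. Since $\nabla f\perp V$, we have $|u|^2+|\nabla f|^2=|\nabla W|^2$. Lemmas~\ref{lem:single}(ii) and~\ref{lem:corner} now give
\[
M(\nu_\delta*\varphi)\le M(\nu_\delta)+\delta^2\E|\nabla W|^2\le(1+\delta)e^{32\delta}M(\mu),
\]
and the lemma follows.
\end{proof}

\para{The sampler.}
Let $L=C\ln(2m/\delta)$ for a large $C$, and let $\alpha=(L+2/\delta)^{-2}$. Let $\tilde\chi$ be $\chi$ conditioned on $[-L,L]$. On this interval, $-\ln\chi(t)-\alpha t^2/2$ is convex. Define densities $\pi_s(t)\propto\tilde\chi(t)e^{-(t-s)^2/2\delta^2}$.

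First add to each $y_i$ a variable of density $\varphi$ and, with probability $p$, one of density $\mu$. This gives $y'=Ax+w^0+\delta g$, where the $w_i^0$ have density $\chi$. A \emph{run} starts at $w=0$ and repeats the following step $\lceil C\ln(Lm/\delta)/(\alpha\delta^2)\rceil$ times, with a fresh standard Gaussian vector $g'$ each time:
\[
s\leftarrow Ny'+P(w+\delta g'),\qquad\text{then draw }w_i\sim\pi_{s_i}\text{ independently.}
\]
Let $\bar w$ be the average result of $k=\lceil1/\delta\rceil$ independent runs. Output $\hat x=(A^TA)^{-1}A^T(y'-\bar w)$.

\begin{theorem}\label{thm:gibbs}
For $0<\eta<1$, this output is unbiased and satisfies $\Var Q(\hat x)\le(1+\eta)\OPT(Q)$ for every $Q$. There are $O(\eta^{-5}\log^3(2m/\eta))$ steps, each consisting of one OLS call and $O(m)$ arithmetic operations and one-dimensional draws.
\end{theorem}
\begin{proof}
The count of steps follows from the parameters. The error is $\ell(w^0-\bar w)+\delta\ell(g)$. Its law is symmetric, so it has mean zero.

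Let $s<s'$ be scalars, and put $\Delta=(s'-s)/(1+\alpha\delta^2)$. The ratio $\pi_{s'}(t)/\pi_s(t)$ is nondecreasing. So is $\pi_s(t-\Delta)/\pi_{s'}(t)$: the supports are ordered, and where they overlap its logarithmic derivative is at least $\alpha\Delta+(\Delta+s-s')/\delta^2=0$. Hence each quantile of $\pi_{s'}$ exceeds that of $\pi_s$ by an amount in $[0,\Delta]$. Couple two runs by using the same $g'$ and the same quantiles. Each step then shrinks their Euclidean distance by a factor of at least $1+\alpha\delta^2$.

Condition on the event $\mathcal E=\{\|w^0\|_\infty\le L\}$, under which the $w_i^0$ are independent with density $\tilde\chi$. A step is then a Gibbs update for the law of $(w^0,w^0+\delta g)$ given $Ny'$. Couple each run to one started from an independent sample of $w^0$ given $Ny'$. The initial distance is at most $L\sqrt m$, so the final distance is at most $\delta$. For the average of the $k$ stationary runs, the mean squared error would be
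\[
(1+1/k)\,\E\Var(\ell(w^0)\mid Ny')+\delta^2|u|^2\le(1+\delta)M(\tilde\chi*\varphi),
\]
because $\ell(g)$ is independent of $(w^0,Ny')$. Using the actual runs changes the error by at most $\delta|u|$.

To remove the conditioning, note that $\Pr[\mathcal E]\,M(\tilde\chi*\varphi)\le M(\chi*\varphi)$. The event $\mathcal E$ fails with probability at most $m(1+L)e^{-L}$. Since $\|\bar w\|_\infty\le L$ always, the error has $L^4$ norm $O(L\sqrt m|u|)$. By Cauchy--Schwarz, failure contributes at most $\delta|u|^2$ to its second moment. By Lemmas~\ref{lem:opt} and~\ref{lem:sandwich}, the total is at most $(1+O(\delta))\OPT(Q)$.
\end{proof}

\section{Comparison with Least Squares}\label{sec:gain}

By Lemma~\ref{lem:opt}, the ratio $\OPT(Q)/\OLS(Q)$ lies in $[1/2,1]$ for every $Q\ne0$. It can equal one, for instance when $m=n$. We now show that on standard decompositions it stays below one by an amount independent of their size.

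\begin{lemma}\label{lem:cubic}
For every nonzero symmetric tensor $T\in(V^\perp)^{\otimes3}$,
\[
\frac{\OPT(Q)}{\OLS(Q)}\le1-\frac{(\sum_iu_iT_{iii})^2}{7\,|u|^2\,|T|^2}.
\]
\end{lemma}
\begin{proof}
Let $z=\xi/\sqrt2$, whose coordinates have second, fourth and sixth moments $1$, $6$ and $90$. The polynomial $p=\sum_{i,j,k}T_{ijk}z_iz_jz_k-3\sum_{i,j}T_{iij}z_j$ is invariant. It has the orthogonal expansion
\[
p=\sum_iT_{iii}(z_i^3-3z_i)+3\sum_{i\ne j}T_{iij}(z_i^2-1)z_j+6\sum_{i<j<k}T_{ijk}z_iz_jz_k .
\]
So $\E p^2=63\sum T_{iii}^2+45\sum T_{iij}^2+36\sum T_{ijk}^2\le63|T|^2$, over the same ranges, and $\E[\ell(z)p]=3\sum u_iT_{iii}$. Subtract from $\ell(z)$ the best multiple of $p$.
\end{proof}

In a complete quadtree with leaves at level 0, the uniform and geometric budgets of~\cite{CPSSY} have $\eps_{i+1}/\eps_i=\theta$, with $\theta=1$ and $\theta=2^{-1/3}$ respectively.

\begin{theorem}\label{thm:gain}
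(i) There is an absolute $c_0>0$ such that $\OPT(Q)\le(1-c_0)\OLS(Q)$ for every rectangle $Q$ of cells in a complete quadtree of height at least 3, with uniform or geometric budget.

(ii) If $P_{ii}\le\lambda<1/2$ for all $i$, then $\OPT(Q)\le\big(1-\frac17(1-\lambda)(1-2\lambda)\big)\OLS(Q)$ for every $Q$.

(iii) Under the same hypothesis, $\OPT(Q)\le(\frac12+o(1))\OLS(Q)$ as $\lambda\to0$, uniformly in $A$ and $Q$.
\end{theorem}
\begin{proof}
(i) For each internal node $v$, the vector $n_v=\bfe_v-\theta\sum_{j\text{ child of }v}\bfe_j$ lies in $V^\perp$. The matrix with these columns has norm at most $1+2\theta\le3$. Let $I$ be the set of internal nodes other than the root, and let $U=\sum_{v\in I}u_v^2$. Let $T$ be the symmetrization of $\sum_{v\in I}u_v\,n_v\otimes n_v\otimes n_{\parent(v)}$, where $\parent(v)$ is the parent of $v$. Then $|T|^2\le3^6U$. The supports of $n_v$ and $n_{\parent(v)}$ meet only in $v$, so $\sum_iu_iT_{iii}=-\theta U$. By Lemma~\ref{lem:cubic}, it suffices to show that $|u|^2=O(U)$.

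Since $u\perp n_v$, each internal $u_v$ is $\theta$ times the sum over its children. So the root contributes at most $4U$. For a node $w$ at level 1, let $\bar q_w$ be the average of $q_j$ over its four leaves. The equation $A^Tu=q$ says that $q_j=\sum_{v\in\anc(j)}\eps_vu_v$, where $\anc(j)$ consists of $j$ and its ancestors. For a leaf $j$ of $w$, this gives
\[
u_j=\frac{u_w}{4\theta}+\frac{q_j-\bar q_w}{\eps_0},\qquad
\bar q_w=\frac{\eps_0u_w}{4\theta}+\sum_{v\in\anc(w)}\eps_vu_v .
\]
Call $w$ \emph{cut} if $0<\bar q_w<1$, and let $k$ be the number of cut nodes. By the first identity, the leaves contribute $O(U+k/\eps_0^2)$.

A level-3 node has sixteen level-1 descendants. They cannot all be cut, since a rectangle that meets them all contains the central four. So each cut $w$ shares its level-3 ancestor with some $w'$ that is not cut. By the second identity,
\[
\tfrac14\le|\bar q_w-\bar q_{w'}|\le O(\eps_0)\big(|u_w|+|u_{w'}|+|u_{\parent(w)}|+|u_{\parent(w')}|\big).
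\]
These nodes lie in $I$, and each node occurs for at most sixteen choices of $w$. Squaring and summing gives $k/\eps_0^2=O(U)$.

(ii) Take $T=\sum_iu_i(N\bfe_i)^{\otimes3}$. Then $\sum_iu_iT_{iii}=|T|^2=\sum_{i,j}u_iu_jN_{ij}^3$. We have $|P_{ij}|\le\lambda$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. Therefore
\[
N_{ii}^3-\sum_{j\ne i}|N_{ij}|^3\ge(1-P_{ii})\big((1-P_{ii})^2-\lambda P_{ii}\big)\ge(1-\lambda)(1-2\lambda).
\]
By diagonal dominance, $|T|^2\ge(1-\lambda)(1-2\lambda)|u|^2$. Apply Lemma~\ref{lem:cubic}.

(iii) Fix $\gamma>0$, and let $\psi(t)=\tanh(kt)/\E\tanh(k|\xi_1|)$. Integration by parts gives $\E\psi'(\xi_1)=1$, and $\E\psi(\xi_1)^2\le1+\gamma$ for large $k$. Put $h(t)=t-\psi(t)$ and $f=\sum_iu_ih(r_i)$. Then $\ell-f=\sum_iu_i\psi(\xi_i)+G$, where $G=\sum_iu_i(h(\xi_i)-h(r_i))$ is odd. With coordinatewise products,
\[
\nabla G=P\big(u\,h'(\xi)\big)+N\big(u\,(h'(\xi)-h'(r))\big).
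\]
The $h'(\xi_i)$ are independent, bounded and of mean zero, so the first term has second moment at most $C_\gamma\sum_iu_i^2P_{ii}$. The same holds for the second, because $h''$ is bounded and $\E(\xi_i-r_i)^2=2P_{ii}$. By (T2), $\E G^2\le C_\gamma\lambda|u|^2$. Hence $\sqrt{\OPT(Q)}\le(\sqrt{1+\gamma}+\sqrt{C_\gamma\lambda})|u|$. Let $\lambda\to0$ and then $\gamma\to0$.
\end{proof}

\para{Quadtrees.}
With $\eta=c_0/2$, Theorem~\ref{thm:main} takes the same noisy counts as the algorithm of~\cite{CPSSY}, also runs in linear time, and has variance at most $(1-c_0/2)\OLS(Q)$ on every rectangle of cells. The value of $c_0$ from our proof is very small, and we have not tried to optimize it.

\para{Range trees.}
A $d$-dimensional range tree counts all products of dyadic intervals, so its regions are not nested. With a uniform budget, $P$ is the $d$th tensor power of the projection for a binary tree. An OLS call applies the tree algorithm along each axis, in $O(dm)$ time, so Theorem~\ref{thm:main} again gives linear time for fixed $d$.

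In a binary tree of positive height, every node belongs to a triple of a parent and its children. The vector $(1,-1,-1)$ on this triple lies in $V^\perp$, so $N_{ii}\ge1/3$. For the range tree we may therefore take $\lambda=(2/3)^d$. By part (ii), every linear query improves by a constant factor once $d\ge2$. By part (iii), this factor tends to two as $d$ grows, whatever the size of the grid.

\section{Concluding Remarks}

For counts released with Laplace noise, a constant number of least-squares solves comes within any fixed factor $1+\eta$ of the best possible estimator, for all linear queries at once. This carries the linear time guarantee of~\cite{CPSSY} from linear unbiased estimators to arbitrary ones, and from trees to every set of measurements that has a linear time OLS routine.

Two questions remain. Theorem~\ref{thm:main} has no dependence on $m$ in its number of calls, while Theorem~\ref{thm:gibbs} is polynomial in $1/\eta$; we do not know whether one algorithm can have both properties. It would also be useful to determine how much more can be gained from integrality when the privacy budget is fixed and the decomposition is large.

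\end{document}
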